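# Random Truncation Is Not Asymptotically Optimal for Power-Constrained Age of Information Scheduling over I.I.D. Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Wang, Song and Song schedule $N$ power-constrained users on $M$ channels with i.i.d. fading by solving a relaxed linear program. Whenever its solution requests more than $M$ transmissions, they serve $M$ of the requests at random. They state that this truncated policy is within $O(1/\sqrt N)$ of the optimal Age of Information (AoI) when $M/N$ is fixed. We show that the gap need not vanish. In our example, all users have the same two-state channel law, there are two power budgets, and the parameters do not change with $N$. Truncation makes the users bunch together, and the gap stays above a positive constant. With a third channel state, the policy can exceed one user's power budget by any prescribed factor, again at fixed $M/N$. For each fixed $M$, its AoI approximation ratio over two-state networks is unbounded. On the positive side, the $O(1/\sqrt N)$ bound holds for identical users that follow a common threshold rule. It also holds for any fixed mix of users if blocked requests reset a virtual age.

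## I. Introduction

A controller that collects status updates over fading links faces two kinds of constraints. Each user has an average power budget, and only a few users can transmit in any one slot. Minimizing the *Age of Information* (AoI) [3] under both constraints is a decision problem whose state space is exponential in the number of users.

Tang *et al.* [1] handle this problem by relaxation and truncation. If bandwidth is limited only on average, a linear program (LP) gives each user a threshold rule. The users then request transmissions according to these rules, and surplus requests are blocked. Theorem 3 of [1] states that this loses $O(1/\sqrt N)$ at a fixed ratio $M/N$. The statement is repeated in [2, Theorem 2] for Markov channels, which include i.i.d. channels. The same design is used for other models in [4]–[6].

For general restless bandits, policies derived from a relaxation can fail when their fluid dynamics have no global attractor [7], [8]. The closest earlier work is that of Hong *et al.* [9]. They give an eight-state arm for which random tie-breaking performs badly in simulations, and they obtain asymptotic optimality by simulating virtual states. An $O(1/\sqrt N)$ gap for fully heterogeneous arms is achieved in [10] under a mixing assumption.

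These counterexamples use transition kernels that are not available in the AoI model. Here an age can only grow or reset, and the rules must solve the LP. For some AoI models without power constraints, Whittle's policy is in fact asymptotically optimal [11]. We know of no earlier counterexample for the i.i.d. model of [1].

Our contributions concern truncation by a uniformly random subset, which is the rule analyzed in [1].

- We construct a fixed population with two types of users for which the optimality gap stays bounded away from zero (Theorem 1). Thus the guarantee of [1] fails, and no slower rate can replace it. The constant obtained is very small.
- We show that the policy can overspend one user's budget by any factor at fixed $M/N$ (Theorem 2). At fixed $M$, its AoI can exceed the optimum by any factor (Theorem 3). In both results, the network depends on the factor.
- We prove the $O(1/\sqrt N)$ bound for identical users with a common threshold rule (Theorem 4), so Theorem 1 needs two types. We also bound the loss of a virtual-age policy on every network (Proposition 1).

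Section II describes the model. Section III gives two facts about a single user, Section IV presents the multi-user results, and Section V concludes. The longer proofs are in the appendices.

*Notations:* We write $a^+=\max\{a,0\}$ and $\bar p=1-p$. The norm $\|\cdot\|$ is the $\ell^1$ norm.

## II. System Model and Problem Formulation

### A. Network Model

We use the model of [1]. In each slot, the channel of user $n$ is in state $q\in\{1,\dots,Q\}$ with probability $\eta_{n,q}$, independently across users and slots. The controller observes the states and serves at most $M$ users. Serving a user in state $q$ always succeeds and costs that user $\omega(q)$, where $0<\omega(1)<\dots<\omega(Q)$. The long-run expected power of user $n$ must not exceed $\mathcal E_n$.

### B. Age of Information

The age of user $n$ satisfies $x_n(t+1)=1$ if it is served in slot $t$, and $x_n(t+1)=x_n(t)+1$ otherwise. The cost of a policy $\pi$ is
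$$J(\pi)=\limsup_{t\to\infty}\frac1{Nt}\sum_{s<t}\sum_{n=1}^N\mathbb E_\pi[x_n(s)].$$
Let $J^*$ be its infimum over causal policies that satisfy both constraints.

### C. Problem Formulation

In the *relaxed problem*, each user chooses a stationary rule. The rule requests service with probability $\xi_{x,q}$ at age $x$ in state $q$, and all requests are served. The rules must respect the power budgets, and their request rates must sum to at most $M$. This is the LP of [1], in which ages are bounded by a sufficiently large $X_{\max}$. We denote its optimal cost by $J_R$. As in [1], $\xi_{x,q}=1$ at ages that the solution never reaches.

For a given rule, put
$$\varphi(x)=\sum_q\eta_q\xi_{x,q},\qquad S_j=\prod_{x=1}^{j}(1-\varphi(x)),\qquad \bar S=\sum_{j\ge0}S_j .$$
The request rate of the rule is $1/\bar S$.

**Definition 1.** Under the *truncated policy* $\tilde\pi$, each user applies its optimal relaxed rule to its true age. If there are more than $M$ requests, a uniformly random set of $M$ is served and the others are *blocked* [1, Sec. IV-B and App. C].

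A *fixed population* consists of finitely many user types $(\eta,\mathcal E)$ in fixed proportions, with fixed $\omega$ and fixed $\theta=M/N$. Each type follows a fixed relaxed rule. We let $N\to\infty$ through the values for which all counts are integers.

If each age is capped at the first value where $\varphi=1$, then $\tilde\pi$ induces a finite Markov chain. Our arguments apply to every stationary law of this chain, so the results hold for all initial ages.

## III. Analysis at the User Level

### A. Threshold Rules That Solve the LP

Let $\eta=(p,\bar p)$. The *rule $(\tau,T)$* requests from age $\tau$ onward in state 1, and from age $T$ onward in state 2. We call a rule *realized* if it is the user's unique age-minimizing LP solution when the budget equals the power that the rule consumes. All our examples use these budgets. Realized rules whose rates sum to at most $M$ therefore form the unique relaxed optimum.

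**Lemma 1.**

(a) For $0<p<1$ and an integer $\ell\ge1$, there is $D>0$ with the following property. For every $\tau\ge1$, the rule $(\tau,\tau+\ell)$ is realized by some $\omega$ with $\omega(2)-\omega(1)=D$ and $\omega(1)>\tau(\tau-1)/2$. Moreover, the rule $(1,1+\ell)$ is realized whenever $\omega(2)/\omega(1)$ is large enough.

(b) The rule $(P,P)$ is realized if $\omega(2)-\omega(1)<\omega(1)/P^2$, or if $p=1$.

*Proof:* See Appendix A. ∎

### B. The Cost of Blocking

**Lemma 2.** For a fixed population, let $B$ be the long-run mean number of blocked requests per slot. There are constants $c,C>0$, independent of $N$, such that
$$cB/N\le J(\tilde\pi)-J_R\le CB/N.$$

*Proof:* Fix a user. Let $T$ be its first age with $\varphi(T)=1$, and let $X=\sum_x xS_{x-1}/\bar S$ be its relaxed mean age. Define
$$F(x)=\sum_{k=x}^T(k-X)\frac{S_{k-1}}{S_{x-1}}\quad(x\le T),\qquad F(x)=x-X\quad(x>T).$$
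Then $F(1)=0$, $\inf_{x\ge2}F(x)>0$, and $F(x)=x-X+(1-\varphi(x))F(x+1)$. Hence, under $\tilde\pi$,
$$\mathbb E[F(x(t+1))-F(x(t))]=X-\mathbb E[x(t)]+\mathbb E[\mathbf 1\{\text{blocked in }t\}F(x(t)+1)].$$
Every request is served with probability at least $\theta$. So ages have uniformly geometric tails, and the blocking rate at age $T+k$ is at most $(1-\theta)^k$ times the rate at age $T$. Averaging the identity over slots and users gives both bounds. ∎

## IV. Multi-User Truncated Scheduling

### A. A Policy That Approaches the Relaxed Bound

To show that $\tilde\pi$ is suboptimal, we need a feasible policy that does better. We use the virtual-state idea of [9].

Each user keeps a virtual age, drawn initially and independently from the stationary law of its relaxed rule. It applies the rule to this age and resets it after *every request*, whether served or blocked. Requests are truncated uniformly as before. Call this policy $\hat\pi$.

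**Proposition 1.** On every network, $\hat\pi$ is feasible and
$$J^*\le J(\hat\pi)\le\Big(1+\frac1{\sqrt M}+\frac2M\Big)J_R.$$

*Proof:* The requests form independent stationary renewal processes, and blocking only saves power. Extend these processes to negative times, which can only increase the true ages.

Fix a user with relaxed mean age $X$, and let $Y$ be the number of other requests in a slot. Given $Y$, the user's request is blocked with probability $d=(Y+1-M)^+/(Y+1)$. Conditionally on the user's request times, Hölder's inequality bounds the probability that its last $k$ requests were all blocked by $\mathbb E[d^k]$. Each such event adds one renewal interval, of mean $\bar S\le2X$, to its age. Its mean age is therefore at most
$$X+2X\sum_{k\ge1}\mathbb E[d^k]=X+\frac{2X}{M}\,\mathbb E[(Y+1-M)^+].$$
Since $\operatorname{Var}Y\le\mathbb E[Y]\le M$, the last expectation is at most $1+\sqrt M/2$. ∎

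### B. Lower Bounds for the Truncated Policy

**Theorem 1.** There is a fixed population with $Q=2$, a common channel law, two power budgets and a unique relaxed optimum, and there is $\delta>0$, such that
$$J(\tilde\pi)\ge J^*+\delta\quad\text{for all sufficiently large }N.$$

*Proof:* Appendix B constructs such a population with $\liminf B/N>0$. The claim then follows from Lemma 2 and Proposition 1. ∎

The mechanism can be described informally. A few *fast* users request every 20 slots. The many *slow* users request in a good channel shortly before a deadline, and in any channel once the deadline is reached. The deadline is congruent to 2 modulo 20.

Where the fast users are sparse in their cycle, more early requests of slow users succeed. Many of these users return at their next deadline, at almost the same point of the cycle, and then retry until served. Congestion therefore rises along the sparse stretch. Later fast users are delayed more than earlier ones, so the stretch becomes sparser still.

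The argument in [1, App. C] omits this feedback. It bounds the fluctuations of the requests under the relaxed policy, where users are independent. Under $\tilde\pi$, each blocking shifts the user's later requests, and independence is lost.

The next two results show that the damage can be large.

**Theorem 2.** For every $C>0$, one can add a third channel state to the population of Theorem 1 and replace one user by a user whose parameters do not depend on $N$, so that the following holds. For all sufficiently large $N$, the new user consumes more than $C$ times its power budget under $\tilde\pi$.

*Proof:* See Appendix C. ∎

**Theorem 3.** For every $M\ge1$ and $C>0$, there is a network with bandwidth $M$ and $Q=2$ in which $J(\tilde\pi)\ge CJ^*$.

*Proof:* See Appendix D. ∎

### C. Identical Users

Here and in Appendix B we use the *fluid dynamics*. Count the users of each type at each capped age, and divide the counts by $M$. If the expected demand in these units is $D_t$, then the same fraction $u_t$ of every group of requests is blocked, and capacity $i_t$ is unused, where
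$$u_t=(1-1/D_t)^+,\qquad i_t=(1-D_t)^+ .$$

The resulting map is Lipschitz. In the finite network, request counts are binomial and service counts are hypergeometric, and Hoeffding's inequality applies to both [12]. Iterating over slots gives the following standard fact.

**(F)** Fix a number of slots. Uniformly in the initial state, the maximal distance between the scaled counts and the fluid orbit has mean $O(M^{-1/2})$. It exceeds any fixed $\epsilon>0$ with probability $e^{-\Omega(M)}$.

**Theorem 4.** Consider a fixed population of one type whose rule has non-decreasing $\varphi$, as the threshold rules of [1] do. Then $J(\tilde\pi)-J_R=O(1/\sqrt N)$.

*Proof:* Let $\tau$ and $T$ be the first ages with $\varphi>0$ and $\varphi=1$, respectively. For the fluid state $(y_x)_{x\le T}$, put
$$L^+=\sum_x(y_x-S_{x-1})^+,\qquad L^-=\sum_x(S_{x-1}-y_x)^+.$$
The difference $L^--L^+=\bar S-1/\theta$ is a non-negative constant.

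In a slot without blocking, $L^+$ becomes $\sum_x(1-\varphi(x))(y_x-S_{x-1})^+$. In a slot with blocking, the new $y_1$ equals 1, and the new deficit at age $x+1$ is at most the old deficit at age $x$. Hence $L^+$ never increases, and $T$ consecutive slots with blocking force $L^-=L^+=0$.

After $T$ slots, we have $y_x\le1=S_{x-1}$ for all $x<\tau$. From then on, a slot without blocking multiplies $L^+$ by at most $1-\varphi(\tau)$. Thus any $2T$ slots contract $L^+$ by this factor, and (F) gives $\mathbb E[L^+]=O(M^{-1/2})$ in stationarity.

Finally, $\sum_x\varphi(x)S_{x-1}=1$, so $D_t\le1+L^+$. Hence $B=O(\sqrt M)$, and Lemma 2 applies. ∎

## V. Conclusions

Over i.i.d. channels, uniform truncation has an $O(1/\sqrt N)$ gap for identical threshold users, but it can have a constant gap with two types. It can also violate the power constraints. Resetting a virtual age after each request removes both defects. We have not determined whether the AoI ratio of a fixed population can remain arbitrarily large as $N\to\infty$, and we have not studied other ways of choosing among the requests.

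## Appendix A: Proof of Lemma 1

Suppose that $\lambda>0$, $g$ and $V$ satisfy $V(1)=0$ and
$$V(x)=x-g+\sum_q\eta_q\min\{\lambda\omega(q),V(x+1)\}.\tag{1}$$
Suppose also that the rule strictly attains each minimum, where the first entry corresponds to requesting. Averaging (1) over any LP solution gives $\text{age}+\lambda\cdot\text{power}\ge g$, with equality exactly when the rule is followed. The rule is then realized.

(a) Let $T=\tau+\ell$, and define
$$W(x)=x-T-\tfrac12\quad(x\ge T),\qquad W(x)=x-T-\tfrac12+\bar p\,W(x+1)\quad(\tau\le x<T).$$
This function is strictly increasing. Choose $D$ with $W(\tau)<-D<W(\tau+1)$. This interval depends only on $p$ and $\ell$.

Put $g=T+\frac12-pD$. Then
$$-D>W(\tau)=\tau-g-pD+\bar p\,W(\tau+1)>\tau-g-D,$$
so $g>\tau$. Setting $W(x)=x-g+W(x+1)$ for $x<\tau$ therefore keeps $W$ increasing.

Now take $\lambda=1$, $\omega(2)=-W(1)$, $\omega(1)=\omega(2)-D$ and $V=W+\omega(2)$. We have $V(\tau)<\omega(1)<V(\tau+1)$ and $V(T)<\omega(2)<V(T+1)$, and (1) follows by substitution. Also $\omega(1)>\sum_{x<\tau}(g-x)\ge\tau(\tau-1)/2$.

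If $\tau=1$, letting $D\uparrow-W(1)$ produces every sufficiently large ratio $\omega(2)/\omega(1)$. Rescaling $\omega$ only changes $\lambda$.

(b) Take $g=P+\frac12$, and choose $\lambda$ so that $\lambda\sum_q\eta_q\omega(q)=P^2/2$. Let $V(x)=x-g+P^2/2$ for $x\ge P$, and $V(x)=x-g+V(x+1)$ for $x<P$. Then $V$ is increasing and $V(1)=0$. By assumption, $\lambda\omega(q)$ lies strictly between $V(P)=(P^2-1)/2$ and $V(P+1)=(P^2+1)/2$ for every state that occurs. ∎

## Appendix B: Proof of Theorem 1

We choose parameters in the order $\ell$, $R$, $p$, $T$, and then let $M\to\infty$.

### A. The Population

Let $P=20$ and $z_k=\exp(2\pi k\sqrt{-1}/P)$, with indices taken modulo $P$. For a multiple $\ell$ of $P$ and $\beta\in[\frac14,\frac12]$, define $p$ by $\bar p^{\,\ell}=\beta$. For $k\ne0$, put
$$s_k=z_k+\frac{1-\bar pz_k}{1-\beta\bar pz_k},\qquad \gamma_k=\operatorname{Re}[(z_k-1)s_k].$$

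As $\ell\to\infty$, $s_k$ tends to $(1-\beta z_k^2)/(1-\beta z_k)$, uniformly in $\beta$. This limit has modulus at least $1/3$. Writing $c=\operatorname{Re}z_k$, we obtain
$$\gamma_k\to\frac{|1-z_k|^2}{2|1-\beta z_k|^2}\,\psi,\qquad \psi=2\beta(2c^2+c-1)-(1+2c)\beta^2-1 .$$

For $k=1$, we have $c=\cos18^\circ$. Then $\psi>0.03$ at $\beta=\frac12$, and $\psi<0$ at $\beta=\frac14$.

For $2\le k\le18$, we have $-1\le c\le0.81$. The function $\psi$ is convex in $c$. At the two endpoints it equals $\beta^2-1$ and $2.2444\beta-2.62\beta^2-1$, and both are below $-\frac12$.

We can therefore fix $\ell$ and $\kappa>0$ such that, for all $\beta\in[\frac14,\frac12]$,
$$|s_1|\ge\tfrac14,\qquad \gamma_k\le-\kappa\quad(2\le k\le18),\tag{2}$$
and such that $\gamma_1$ changes sign on this interval. By continuity, $\gamma_1$ takes arbitrarily small positive values at rational $p$. Until Part D, the constants $C$ and $O(\cdot)$ depend only on $\ell$.

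Take a large $T\equiv2\pmod P$, and set
$$\tau=T-\ell,\qquad w=T^{-10},\qquad H=PT^5,\qquad h=wH/P=T^{-5}.$$
From now on, $\varphi$, $S_j$ and $\bar S$ refer to the rule $(\tau,T)$. All users have channel law $(p,\bar p)$. There are

- $wPM$ *fast* users, with rule $(P,P)$;
- $(1-w)\bar SM$ *slow* users, with rule $(\tau,T)$.

For large $T$, the costs $\omega$ from Lemma 1(a) satisfy the condition of Lemma 1(b). The request rates sum to $M$, so these rules are the unique relaxed optimum.

### B. The Fluid Dynamics over One Block

Let $m_j(t)$ be the number of fast users whose next request is in a slot congruent to $j$ modulo $P$, divided by $wM$. Then $\sum_jm_j=P$. Let $y_x(t)$ be the number of slow users of capped age $x\le T$, divided by $M$.

The demand in slot $t$ is $D_t=wm_t(t)+d_t$, where $d_t=\sum_x\varphi(x)y_x(t)$. In this slot, the mass $u_tm_t(t)$ moves from phase $t$ to phase $t+1$. The slow mass served is $b_t=(1-u_t)d_t$.

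Let $\Psi$ map the state $\mathbf a=(m,y)$ at time $0$ to the state at time $H$. The state space is compact, and interiors are taken relative to it. The relaxed solution is the fixed point $\mathbf a^*$, with $m_j=1$ and $y_x^*=(1-w)S_{x-1}$. Define
$$Z_k=\frac1P\sum_jm_jz_k^j,\qquad r=|Z_1|,\qquad v^2=\sum_{k=2}^{18}|Z_k|^2,$$
$$\sigma^2=2r^2+v^2,\qquad \Delta=\|y-y^*\|.$$
Note that $Z_0=1$, $\sigma=O(1)$ and $m_j-1=O(\sigma)$. Primes denote values at $\Psi(\mathbf a)$.

**Lemma 3.** If $T$ is large and $\Delta\le T^2w\sigma$, then $|Z_k'-Z_k|\le Ch\sigma$, $\Delta'\le CTw\sigma$, and
$$r'\ge r+h(\gamma_1r-C\sigma^2-C\sigma/T),\tag{3}$$
$$r'\le r+h(\gamma_1r-r^2/100+C\sigma v+C\sigma/T),\tag{4}$$
$$v'\le v+h(-\kappa v+C\sigma^2+C\sigma/T).\tag{5}$$

*Proof:* **Step 1: conservation of mass.** For $1\le x\le T$, put $b_{-x}=y_x(0)/S_{x-1}$ and $i_{-x}=0$. Define the excess mass
$$e_x(t)=y_x(t)-S_{x-1}b_{t-x},\qquad E_t=\sum_xe_x(t+1).$$
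Then $e_x(0)=0$ and $e_1(t)=0$. For $x<T$,
$$e_{x+1}(t+1)=(1-\varphi(x))e_x(t)+u_t\varphi(x)y_x(t),\tag{6}$$
with $u_ty_T(t)$ added on the right when $x+1=T$. The excess is thus non-negative and vanishes at ages $x\le\tau$. It follows that
$$u_td_t\le E_t\le u_td_t+\bar pE_{t-1}.\tag{7}$$

Put $\alpha_s=1-w-b_s-i_s$. Since $\sum_xy_x=(1-w)\bar S$, we have
$$E_t=I_t+f_t,\qquad I_t=\sum_{j=0}^{T-1}S_ji_{t-j},\qquad f_t=\sum_{j=0}^{T-1}S_j\alpha_{t-j}.\tag{8}$$

Let $U=\max_{0\le t<H}u_t$, and write $m_j$ for $m_j(0)$. For $0\le s<H$,
$$\alpha_s=wm_s(s)(1-u_s)-w=w(m_s-1)+O(wHU).$$
Negative times contribute at most $\Delta$ to $|f_t|$, and only when $t<T$. Therefore
$$f_t=w\sum_{j\le t}S_j(m_{t-j}-1)+O(wTHU)+O(\Delta)\mathbf 1\{t<T\}.\tag{9}$$
The first term is $O(w\sigma)$ by summation by parts, because $S_j$ is monotone in $[0,1]$ and $m_j-1$ is periodic with mean zero.

**Step 2: bounds on blocking and unused capacity.** If $i_t=0$, then $I_t\le I_{t-1}$. If $i_t>0$, then $u_t=0$, so (7) and (8) give
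$$I_t\le\bar pI_{t-1}+|f_{t-1}|+|f_t|.\tag{10}$$
Since $I_{-1}=f_{-1}=0$, we get $I_t\le(2/p)\max_{s\le t}|f_s|$.

If $u_t>0$, then $d_t\ge1-wP\ge\frac12$, so $u_t\le2E_t$. Hence
$$U+\max_tI_t\le C(T^2w\sigma+wTHU).$$
As $wTH=P/T^4$, the last term can be absorbed, and
$$U+\max_tI_t=O(T^2w\sigma).\tag{11}$$

By (9), we now have $|f_t|\le C_1w\sigma$ for $t\ge T$. After time $T$, the quantity $(I_t-2C_1w\sigma/p)^+$ never increases. By (10), it contracts by the factor $\bar p$ whenever $i_t>0$. It vanishes after $T$ consecutive slots with $i_t=0$. So it contracts by $\bar p$ in every $T$ slots. Since $T^2\bar p^{\,T-1}\to0$,
$$u_t,\ i_t,\ I_t,\ E_t=O(w\sigma)\qquad(T^2\le t<H).\tag{12}$$

We also have $I_t\ge\beta\sum_{j<T}i_{t-j}$. Together with (11) and (12), this yields
$$\frac1H\sum_{t<H}i_t=O(w\sigma/T).\tag{13}$$
Moreover, $b_t=1-w+O(w\sigma)$ for $t\ge T^2$. Hence
$$\Delta'\le\sum_{x\le T}|b_{H-x}-(1-w)|+E_{H-1}\le CTw\sigma .$$

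**Step 3: the response of the slow users.** For $t\ge T^2+T$, the preceding bounds give $y_x(t)=S_{x-1}+O(w)$. Unrolling (6) for $t\ge2T^2$, we get
$$E_t=\sum_{j=0}^{\ell-1}u_{t-j}\sum_{x=\tau}^T\varphi(x)y_x(t-j)\prod_{n=1}^j(1-\varphi(x+n))=\sum_{j=0}^{\ell-1}K_ju_{t-j}+O(w^2\sigma),$$
where $K_0=1$ and $K_j=\bar p^{\,j}-\beta$ for $1\le j<\ell$. By (8), (9) and (11),
$$\sum_jK_ju_{t-j}=I_t+w\sum_jS_j(m_{t-j}-1)+O(w\sigma/T).\tag{14}$$

Let $\hat u_k=H^{-1}\sum_{t<H}u_tz_k^t$. For $k\ne0$, multiply (14) by $z_k^t$ and average over the block. By (11), the first $2T^2$ slots and the index shifts contribute $O(w\sigma/T)$. The partial sums of $S_jz_k^j$ are $O(1)$, so by (13) the term $I_t$ also contributes $O(w\sigma/T)$. Thus
$$K(z_k)\hat u_k=wS(z_k)Z_k+O(w\sigma/T),$$
where $K(z)=\sum_jK_jz^j$ and $S(z)=\sum_jS_jz^j$.

Since $\ell\equiv0$ and $\tau\equiv2\pmod P$, at $z=z_k$ we have
$$K(z)=\beta+\frac{1-\beta}{1-\bar pz}=\frac{1-\beta\bar pz}{1-\bar pz},\qquad S(z)=\sum_{j=0}^{\tau-2}z^j+z^{\tau-1}\sum_{n=0}^{\ell}(\bar pz)^n=1+zK(z).$$
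Here $|K(z_k)|\ge\frac14$ and $S(z_k)/K(z_k)=s_k$. Therefore
$$\hat u_k=ws_kZ_k+O(w\sigma/T)\qquad(k\ne0).\tag{15}$$

Put $\chi=\hat u_0/w$. Because $u_t\ge0$, we have $\hat u_0\ge|\hat u_1|$. So (2), (11), (12) and (15) give
$$r/4-C\sigma/T\le\chi\le C\sigma.\tag{16}$$

**Step 4: the motion of the fast users.** The dynamics give
$$Z_k'-Z_k=\frac{z_k-1}{P}\sum_{t<H}u_tm_t(t)z_k^t.$$
Replacing $m_t(t)$ by $m_t=\sum_lZ_lz_l^{-t}$ causes an error $O(H^2U^2)=O(h\sigma/T)$. By (15), for $k\ne0$,
$$Z_k'=Z_k+h(z_k-1)\Big[(s_k+\chi)Z_k+\sum_{l\ne0,k}s_{k-l}Z_{k-l}Z_l\Big]+O(h\sigma/T).$$
This gives $|Z_k'-Z_k|\le Ch\sigma$. With (2) and the expansion $|1+h\zeta|=1+h\operatorname{Re}\zeta+O(h^2)$ for bounded $\zeta$, it also gives (5).

For $k=1$, the indices $l$ and $1-l$ cannot both be $\pm1$, so the sum is $O(\sigma v)$. Hence
$$r'=r+h\big[\gamma_1r-(1-\cos18^\circ)\chi r+O(\sigma v+\sigma/T)\big].$$
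Since $1-\cos18^\circ>0.04$, the bounds (16) yield (3) and (4). ∎

### C. A Trapping Region

For $0<\rho<R$, define the compact set
$$\mathcal A(\rho)=\{\rho\le r\le R,\quad v\le\min(25r,R^{3/2}),\quad\Delta\le T^2w\sigma\}.$$
On this set, $\sigma\le26r$. Choose $R$ small, then a rational $p$ with $0<\gamma_1\le R/400$, and then $T$ large. Lemma 3 gives the following bounds on $\mathcal A(\rho)$, uniformly in $\rho$.

1. We have $r'<R$. For $r\le R/2$, this follows from $|r'-r|\le Chr$. For $r\ge R/2$, (4) gives $r'-r\le h(-R^2/800+CR^{5/2}+CR/T)<0$.
2. By (5), $v'\le(1-h\kappa)R^{3/2}+hC(R^2+R/T)<R^{3/2}$.
3. By (3) and (5), $v'-25r'\le hr(-25\kappa+CR+C/T)<0$.
4. We have $\Delta'\le CTw\sigma<T^2w\sigma'$, because $\sigma'\ge\sigma/2$.
5. Always $r'>r/2$. By (3), there is $\rho_0\in(0,R)$ such that $r'\ge(1+h\gamma_1/2)r$ whenever $r\le\rho_0$.

Put $\mathcal A=\mathcal A(\rho_0/2)$. Then $\Psi$ maps $\mathcal A$ into its interior, and every orbit that starts in some $\mathcal A(\rho)$ eventually enters that interior. Also $\mathbf a^*\notin\mathcal A$.

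### D. The Finite Network

The fluid fixed point still exists, so we must show that the finite network spends little time near it. We compare exponential transition probabilities, in the manner of Freidlin and Wentzell [13]. All parameters except $M$ are now fixed. Observe the network every $H$ slots, and let $\nu_M$ be any stationary law of this chain.

**Lemma 4.** There is $\delta_1>0$ such that every weak limit point $\nu$ of $(\nu_M)$ is $\Psi$-invariant and satisfies $\int\hat u_0\,d\nu\ge\delta_1$.

*Proof:* Invariance follows from (F) and the continuity of $\Psi$. By (F) and Part C, there is also $c_1>0$ such that, for large $M$, the chain leaves $\mathcal A$ in one block with probability at most $e^{-c_1M}$.

*Entering $\mathcal A$ from near $\mathbf a^*$.* Starting from $\mathbf a^*$, modify the last slot of a block as follows. Scale up the requests of slow users of ages $\tau,\dots,T-1$ by a common factor, so that the total demand is $1+\epsilon$. Then block fast users only. The resulting state $\mathbf a_\epsilon$ has
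$$|Z_k|=\frac{\epsilon|1-z_k|}{wP}\quad(k\ne0),\qquad w\sigma=\frac{\epsilon}{\sqrt{10}},\qquad\Delta=2\epsilon,\qquad\frac vr<\frac{\sqrt{40}}{|1-z_1|}<25.$$
For small $\epsilon$, it lies in some $\mathcal A(\rho)$. Hence some iterate $\Psi^n$ maps a closed neighborhood $\mathcal U$ of $\mathbf a_\epsilon$ into the interior of $\mathcal A$.

Start the finite network in a sufficiently small open neighborhood $\mathcal N$ of $\mathbf a^*$, disjoint from $\mathcal A$. By (F), with probability tending to one it is still as close to $\mathbf a^*$ as we wish just before the last slot of the block. In that slot, require two events.

- There are exactly $M+\lfloor\epsilon M\rfloor$ requests. This asks a binomial variable with $\Theta(M)$ trials to take a value within $2\epsilon M$ of its mean. By Stirling's formula, the probability is at least $e^{-C\epsilon M}$ for large $M$.
- All blocked users are fast. For small $\epsilon$, this has conditional probability at least $(w/4)^{\epsilon M}$.

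Given these events, the requesting slow users of ages $\tau,\dots,T-1$ form a uniform subset of prescribed size. So the next state lies in $\mathcal U$ with conditional probability tending to one.

By (F), the chain is therefore in $\mathcal A$ after $n+1$ blocks with probability at least $e^{-C'\epsilon M}$, where $C'$ does not depend on $\epsilon$. Fix $\epsilon$ with $C'\epsilon\le c_1/2$. In stationarity, the flows into and out of $\mathcal A$ over $n+1$ blocks are equal, so
$$\nu_M(\mathcal N)\,e^{-c_1M/2}\le(n+1)e^{-c_1M}.$$
Hence $\nu(\mathcal N)=0$.

*Blocking is positive.* Consider a fluid orbit on which $u_t=0$ for all $t$. Then $m$ is constant. Also $y(t)\to y^*$, because the relaxed age chain of a slow user is irreducible and aperiodic. The inequality $D_t\le1$ now forces $m_j\le1$ for every $j$, and so $m_j=1$. The orbit therefore converges to $\mathbf a^*$.

It follows that the only invariant law with $\int\hat u_0\,d\nu=0$ is the point mass at $\mathbf a^*$. The invariant laws with $\nu(\mathcal N)=0$ form a compact set that excludes it. Since $\hat u_0$ is continuous, its integral has a positive minimum $\delta_1$ on this set. ∎

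The fluid mass blocked in slot $t$ is $u_tD_t\ge u_t$. So Lemma 4 and (F) give $\liminf B/M\ge\delta_1$, which completes the proof of Theorem 1. ∎

## Appendix C: Proof of Theorem 2

Replace one slow user by a *probe*. Its channel is in state 1 with probability $p_0=1/(2T)$, and otherwise in a new state 3. Give it the rule $(1,L)$ on these two states, where $L$ is a multiple of $H$. Its request rate is $p_0/(1-\bar p_0^{\,L})\le1/T\le1/\bar S$, so the total rate remains at most $M$.

By Lemma 1(a), this rule is realized for some $\omega(3)>\max\{\omega(2),\omega(1)\bar p_0^{\,-L}\}$. The probe's budget is then at most
$$\omega(1)+\omega(3)\bar p_0^{\,L}\le2\omega(3)\bar p_0^{\,L}.$$

In the scaled state, count the probe as a slow user of age 1. It changes each slot's demand by at most one request. Thus (F) and the proof of Lemma 4 apply uniformly in the probe's age, with the same $\delta_1$ for every $L$.

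Pass to a subsequence along which $\nu_M\to\nu$, and consider $L$ slots starting at a block boundary. By (F), the probability that the probe is never served in state 1 during these slots tends to
$$\int\prod_{t<L}(1-p_0+p_0u_t)\,d\nu\ \ge\ \bar p_0^{\,L}\int\exp\Big(\frac{p_0}2\sum_{t<L}u_t\Big)d\nu\ \ge\ \bar p_0^{\,L}e^{p_0\delta_1L/2}.$$
The last step uses Jensen's inequality and Lemma 4.

On this event, either the probe has been served in state 3 or its age exceeds $L$. In the second case, it is served in state 3 in the next slot with probability at least $\theta/2$. Averaging over $2L$ slots, we find that the limit inferior of its power-to-budget ratio is at least
$$\frac{\theta}{8L}\,e^{p_0\delta_1L/2}.$$
This exceeds $C$ when $L$ is large. ∎

## Appendix D: Proof of Theorem 3

Fix $k\ge2$, and put $G=\sum_{j=1}^k(4k)^j$. Take a large $T$ for which all the numbers
$$P_j=\frac{T}{(4k)^j-1/k},\qquad 1\le j\le k,$$
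are integers. The network has three kinds of users:

- $MT-G$ *bulk* users, always in state 1, with rule $(T,T)$;
- $k$ *markers*, always in state 1, where marker $j$ has rule $(P_j,P_j)$;
- one *probe*, with channel law $(p,\bar p)$ and rule $(1,\lceil p^{-2}\rceil)$.

The first two groups have total rate $M-1/T$, and the probe has rate at most $2p$. By Lemma 1, for $p\le1/(2T)$ and suitable $\omega$, these rules are the unique relaxed optimum. We work in stationarity. Below, $o(1)$ refers to letting $p\to0$ and then $T\to\infty$, with $k$ and $M$ fixed.

*A counting identity.* Consider the window of $T$ slots ending at slot $s$. Let $I_s$ be the number of unused transmission opportunities in it, and let $\Pi_s$ be the number of probe services. Marker $j$ is served $(4k)^j-d_{j,s}$ times in the window, where $d_{j,s}\ge0$ because its services are at least $P_j$ apart. Put $d_s=\sum_jd_{j,s}$.

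Each bulk user is either served exactly once in the window or blocked in slot $s$. Counting the $MT$ opportunities shows that the number of bulk users blocked in slot $s$ is
$$B_s=I_s+\Pi_s-d_s.\tag{17}$$
If slot $s$ has unused capacity, then $B_s=0$ and so $I_s\le d_s$. Considering the last such slot in a window gives
$$I_t\le\max_{t-T<s\le t}d_s\le G.\tag{18}$$

*The markers are almost periodic.* Let $\mathcal G$ be the event that the probe is not served in $[-4T,0]$, and that no marker is blocked in $\lceil\sqrt T\rceil$ consecutive slots of $[-3T,0]$.

If the probe was not served in the preceding $T$ slots, then by (17) and (18) a slot has at most $G+M+k+1$ requests. Each request then succeeds with probability bounded below independently of $T$. A union bound gives $\Pr(\mathcal G)=1-o(1)$.

On $\mathcal G$, the services of marker $j$ in $[-3T,0]$ follow an arithmetic progression of difference $P_j$, up to an error $O(\sqrt T)$. A window of length $T$ contains $(4k)^j-1$ points of this progression if its endpoint lies in a certain interval of length $P_j/k$ modulo $P_j$. Otherwise it contains $(4k)^j$ points.

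Hence, on $\mathcal G$ and for $-T<s\le0$, we have $d_{j,s}\in\{0,1\}$. Moreover, $d_{j,s}$ is the indicator of these periodic intervals, except within $O(\sqrt T)$ of their ends. Stationarity and (18) now give
$$\mathbb E[d_0]=1+o(1),\qquad\mathbb E[I_0]\le k+o(1).\tag{19}$$

*The backlog is usually large.* On $\mathcal G$, the intervals on which $d_{j,s}=1$ have length at least $P_j/(2k)$, which is at least $2P_{j+1}$ for $j<k$. Choosing nested intervals, we find $s\in(-2P_1,0]$ with $d_s=k$. By (17), $I_s\ge k$.

Let $I'$ be the unused capacity in $(-T-2P_1,-T]$. Then $I_0\ge k-I'$, so on $\mathcal G$,
$$B_0\ge k-I'-d_0 .$$
By stationarity and (19), $\mathbb E[I']=(2P_1/T)\,\mathbb E[I_0]\le1$. Markov's inequality now shows that, for some fixed large $T$ and all small $p$,
$$\Pr(B_0<k/2)\le5/k .$$

*The probe is rarely served.* The number $Y$ of requests by the other users in slot 0 is at least $B_0$. It is also independent of the probe's current channel state. The probe's service rate is therefore at most
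$$p\,\mathbb E\Big[\min\Big\{1,\frac M{Y+1}\Big\}\Big]+p^2\le\frac{(2M+5)p}{k}+p^2 .$$
By Jensen's inequality for the times between services, its mean age is at least half the reciprocal of this rate. On the other hand, $NJ_R\le NT+1/p$, and $N$ does not depend on $p$. Hence
$$\liminf_{p\to0}\frac{J(\tilde\pi)}{J_R}\ge\frac{k}{4M+10}.$$
Proposition 1 gives $J^*\le4J_R$. Since $k$ is arbitrary, the theorem follows. ∎

## References

[1] H. Tang, J. Wang, L. Song and J. Song, "Scheduling to minimize age of information in multi-state time-varying networks with power constraints," *Proc. Allerton*, 2019, arXiv:1908.01334.

[2] H. Tang, J. Wang, L. Song and J. Song, "Minimizing age of information with power constraints: Multi-user opportunistic scheduling in multi-state time-varying channels," *IEEE J. Sel. Areas Commun.*, 2020, arXiv:1912.05947.

[3] S. Kaul, R. Yates and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

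[4] H. Tang, J. Wang, P. Ciblat and J. Song, "Optimizing data freshness in time-varying wireless networks with imperfect channel state," arXiv:1910.02353.

[5] M. Hatami, M. Leinonen, Z. Chen, N. Pappas and M. Codreanu, "On-demand AoI minimization in resource-constrained cache-enabled IoT networks with energy harvesting sensors," arXiv:2201.12277.

[6] S. Aggarwal, M. A. uz Zaman, M. Bastopcu and T. Başar, "Weighted age of information based scheduling for large population games on networks," arXiv:2209.12888.

[7] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

[8] N. Gast, B. Gaujal and C. Yan, "Exponential convergence rate for the asymptotic optimality of Whittle index policy," arXiv:2012.09064.

[9] Y. Hong, Q. Xie, Y. Chen and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," *Proc. NeurIPS*, 2023, arXiv:2306.00196.

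[10] X. Zhang, Y. Hong and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072.

[11] S. Kriouile, M. Assaad and A. Maatouk, "On the global optimality of Whittle's index policy for minimizing the age of information," arXiv:2102.02528.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[13] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1984.
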